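\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\seq}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\domain}{\mathcal X}
\newcommand{\init}{\mathcal I}
\newcommand{\unsafe}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Lie}{\mathfrak L}
\newcommand{\homo}[1]{\tilde{#1}}
\newcommand{\vx}{{\seq x}}
\newcommand{\vy}{{\seq y}}
\newcommand{\vz}{{\seq z}}
\newcommand{\va}{{\seq a}}
\newcommand{\vf}{{\seq f}}
\newcommand{\vphi}{{\seq \phi}}
\newcommand{\dy}{\,\mathrm d\vy}

\begin{document}

\title{A Short Completeness Proof for SDP-Based Barrier Certificate Synthesis
over Sets Closed at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for Barrier Certificate Synthesis}
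\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
A barrier certificate proves that a dynamical system avoids an unsafe region,
and is commonly searched for by semidefinite programming (SDP).
For possibly unbounded basic closed semialgebraic sets that are \emph{closed at
infinity}, Wu et al.\ gave sum-of-squares constraints with a slack $\epsilon$.
These imply the exponential-type barrier conditions when $\epsilon=0$, and every
polynomial meeting those conditions satisfies them when $\epsilon>0$.
Their proof rests on Putinar's Positivstellensatz.

We prove the same theorem, under the same assumptions, without quoting any
Positivstellensatz or approximation theorem.
We complete one square at each point of the unit sphere and average the
resulting identities against a rotation-invariant weight.
This gives all the sum-of-squares multipliers at once, as explicit integrals.
The argument also proves the companion theorem on semialgebraic barrier
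certificates, again for sets closed at infinity.

\keywords{Barrier certificates \and Sums of squares \and Homogenization \and
Positivstellensatz}
\end{abstract}

\section{Introduction}\label{sec:intro}

When software controls a physical process, one wants a proof that the process
never reaches a dangerous state.
The process is usually modelled by a differential equation whose reachable set
cannot be computed.
\emph{Barrier certificates}, due to Prajna and Jadbabaie~\cite{prajna}, avoid
that computation: safety follows from three inequalities on a single function.
We use the exponential-type inequalities of Kong et al.~\cite{kong}.
For polynomial data, each inequality can be replaced by a sum-of-squares (SOS)
identity, and the search in any fixed degree becomes an SDP.

It is natural to ask whether this replacement loses certificates.
On bounded sets described with a ball constraint, Putinar's
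Positivstellensatz~\cite{putinar} shows that none is lost, up to an arbitrarily
small slack.
Wu, Feng, Gan, Wang, Xia and Zhan~\cite{wu} obtained such a result for unbounded
sets that are closed at infinity.
They move the problem to the unit sphere by the homogenization of Huang, Nie and
Yuan~\cite{huang}, and apply Putinar's theorem there.
The first step needs only scaling and continuity.
All the difficulty lies in the second, so a simpler proof has to produce the SOS
identities more simply than the proofs of Putinar's theorem do.

Those proofs are of several kinds.
Putinar argued by separation and the spectral theorem.
Later proofs use maximal quadratic modules~\cite{jacobi,marshall} or pure
states~\cite{bss}.
The elementary proofs of Schweighofer~\cite{schweighofer}, Averkov~\cite{averkov}
and Schulze~\cite{schulze} remove the constraints by an approximation argument
and reduce what remains to P\'olya's theorem.
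For the whole sphere, with no further constraints, there are also proofs by
integral kernels~\cite{reznick,doherty,fang}, which analyse the action of the
kernel on polynomials in order to invert it.
Optimal degree bounds have recently been announced in~\cite{optimal} and obtained
in~\cite{zhao} by a considerably longer argument.

Our proof also uses a kernel, but applies it to \emph{certificates}.
Near each point of the sphere, completing a square gives a certificate of fixed
degree, with one extra term that describes a spherical cap.
When these certificates are averaged, rotation invariance turns the extra term
into a nonnegative constant.
Nothing has to be inverted, and no error polynomial is left to absorb.

The ingredients have precedents.
Averaging a quadratic minorant with a positive kernel is the idea of Korovkin's
theorem~\cite{korovkin}.
Squared rotation-invariant kernels come from~\cite{reznick,doherty,fang}, and
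controlling the loss by a ratio of two normalizing constants is the mechanism of
the quantum de Finetti theorem of Christandl et al.~\cite{ckmr}.
Our pointwise multipliers are those of the classical quadratic penalty method,
and continuous multipliers also appear in~\cite{schulze}.
Ahmadi et al.~\cite{ahmadi} use local SOS certificates on a cover of the sphere,
which they keep as separate cases.
What we believe to be new is the combination of these ideas into one exact
identity.

\paragraph{Contributions.}
The theorems below are known, and our contribution is their proofs.
\begin{enumerate}
    \item We give a short, self-contained proof of the main theorem
    of~\cite{wu}, the SOS characterization of polynomial barrier certificates
    over sets closed at infinity. It includes a direct proof of the required
    case of Putinar's theorem, namely subsets of the sphere.
    (See Sect.~\ref{sec:poly})
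    \item Under the same assumption, we prove the characterization of
    semialgebraic barrier certificates in~\cite{wu}. Here we also treat two
    points at infinity that the original proof does not address.
    (See Sect.~\ref{sec:semi})
\end{enumerate}

\paragraph{Organization.}
Sect.~\ref{sec:pre} records two elementary facts, and Sect.~\ref{sec:problem}
sets up the problem.
Sects.~\ref{sec:poly} and~\ref{sec:semi} contain the proofs.
Sect.~\ref{sec:compare} compares the argument with earlier ones, and
Sect.~\ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Basic Notations.}
Vectors are set in boldface, and $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$
are the Euclidean inner product and norm.
We write $\Real[\vz]$ for the real polynomials in $\vz=(z_1,\dots,z_\ell)$, where
$\ell\ge2$, and $\Sigma[\vz]$ for the finite sums of squares of such polynomials.
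A \emph{form} is a homogeneous polynomial.
The unit sphere of $\Real^\ell$ is denoted by $S$, and $\int\cdots\dy$ is the
integral over $S$ for the rotation-invariant probability measure.

\paragraph{Sums of Squares and the Sphere.}
The following two facts are standard.

\begin{lemma}\label{lem:gram}
Let $w\colon S\to\Real_{\ge0}$ be continuous, and let $q_\vy\in\Real[\vz]$ have
bounded degree and coefficients continuous in $\vy\in S$.
Then $\int w(\vy)\,q_\vy(\vz)^2\dy\in\Sigma[\vz]$.
\end{lemma}

\begin{proof}
Write $q_\vy=\seq b_\vy^{\top}\seq m$, where $\seq m$ is a fixed vector of
monomials.
The matrix $Q=\int w(\vy)\,\seq b_\vy\seq b_\vy^{\top}\dy$ is positive
semidefinite, and the integral is
$\seq m^{\top}Q\,\seq m=\norm{Q^{1/2}\seq m}^2$. \qed
\end{proof}

\begin{lemma}\label{lem:ideal}
A polynomial that vanishes on $S$ is a multiple of $\norm{\vz}^2-1$.
\end{lemma}

\begin{proof}
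Write $\vz=(z_1,\vz')$ and divide by $\norm{\vz}^2-1$ with respect to $z_1$.
The remainder $q_0(\vz')+z_1q_1(\vz')$ vanishes at
$z_1=\pm\sqrt{1-\norm{\vz'}^2}$ whenever $\norm{\vz'}<1$.
So $q_0$ and $q_1$ vanish on an open ball, and hence are zero. \qed
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\paragraph{Dynamical Systems.}
Let $\dot{\vx}=\vf(\vx)$ be a polynomial system on $\Real^n$, with domain
$\domain$, initial set $\init\subseteq\domain$ and unsafe set
$\unsafe\subseteq\domain$.
Each of the three sets is given by its own list of polynomials, in the form
\begin{equation}\label{eq:K}
    \cK=\{\vx\in\Real^n \mid g_1(\vx)\ge0,\dots,g_m(\vx)\ge0\},\qquad m\ge0.
\end{equation}
As in the proofs of~\cite{wu}, each list describes its set inside $\Real^n$.
Thus the lists of $\init$ and $\unsafe$ include any inequalities of $\domain$
that they need.

\paragraph{Barrier Certificates.}
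Fix $\lambda\in\Real$ and $\epsilon_e>0$, and let
$\Lie_\vf B=\langle\nabla B,\vf\rangle$.
Following~\cite{kong,wu}, a continuously differentiable function $B$ is a
\emph{barrier certificate} if
\begin{equation}\label{eq:bc}
    -B\ge0 \text{ on }\init,\qquad
    B-\epsilon_e\ge0 \text{ on }\unsafe,\qquad
    \lambda B-\Lie_\vf B\ge0 \text{ on }\domain.
\end{equation}
Then $e^{-\lambda t}B$ does not increase along a trajectory in $\domain$, so no
such trajectory leads from $\init$ to $\unsafe$.

\paragraph{Homogenization.}
For a polynomial $g$ of degree $e$, let $\homo g(x_0,\vx)=x_0^e\,g(\vx/x_0)$,
with $\homo 0=0$.
For $\cK$ as in~\eqref{eq:K}, put
\begin{equation*}
    \homo\cK=\{(x_0,\vx)\mid \homo g_1\ge0,\dots,\homo g_m\ge0,\ x_0\ge0,\
    x_0^2+\norm{\vx}^2=1\},
\end{equation*}
and let $\homo\cK_{>0}$ be the part of $\homo\cK$ where $x_0>0$.

\begin{definition}[\cite{nie}]
The set $\cK$, with its given description, is \emph{closed at infinity} if
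$\homo\cK_{>0}$ is dense in $\homo\cK$.
\end{definition}

The constraints of~\cite{wu} ask for membership in the set $\cM(\cK)$ of all
polynomials
\begin{equation*}
    \sigma_0+\sum_{i=1}^m\sigma_i\,\homo g_i+\sigma_{m+1}\,x_0
    +h\cdot(x_0^2+\norm{\vx}^2-1),
\end{equation*}
where $\sigma_0,\dots,\sigma_{m+1}\in\Sigma[x_0,\vx]$ and $h\in\Real[x_0,\vx]$.
Every such polynomial is nonnegative on $\homo\cK$.
Our question concerns the converse: \textbf{given a barrier certificate and a
positive slack, can the multipliers $\sigma_i$ simply be written down?}

\section{A Direct Proof for Polynomial Barrier Certificates}\label{sec:poly}

We first construct the multipliers on the sphere, and then deduce the main
theorem.
For an even integer $D\ge2$, define
\begin{equation*}
    \vphi(\vz)=2^{-D/2}\,(1,\vz)^{\otimes D},\qquad
    k(\vz,\vy)=\langle\vphi(\vz),\vphi(\vy)\rangle
    =\Big(\frac{1+\langle\vz,\vy\rangle}{2}\Big)^{D}.
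\end{equation*}
Up to a constant factor and repetitions, the entries of $\vphi$ are the monomials
of degree at most $D$.
So every polynomial of degree at most $D$ equals $\langle\va,\vphi\rangle$ for
some vector $\va$.
Note that $\norm{\vphi(\vz)}^2=k(\vz,\vz)=1$ for $\vz\in S$, and that $k$ is the
square of a polynomial.

\begin{lemma}\label{lem:ratio}
The numbers $\mu_N=\int k(\vz,\vy)^N\dy$, $N=0,1,\dots$, are positive and do not
depend on $\vz\in S$.
For every $\theta\in(0,1)$ there is an $N$ with $\mu_{N+1}\ge(1-\theta)\mu_N$.
\end{lemma}

\begin{proof}
Independence of $\vz$ follows from rotation invariance.
We have $k\ge0$, and $k(\vz,\cdot)\ge1-\theta/2$ on a neighbourhood of $\vz$ of
some measure $\omega>0$.
Hence $\mu_N\ge\omega(1-\theta/2)^N>0$.
If no $N$ were as claimed, then $\mu_N\le(1-\theta)^N$ for all $N$, which
contradicts this bound for large $N$. \qed
\end{proof}

The next statement is the case of Putinar's theorem~\cite{putinar} on
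which~\cite{wu} relies.

\begin{theorem}\label{thm:sphere}
Let $p,g_1,\dots,g_m\in\Real[\vz]$, and suppose that $p>0$ at every point of $S$
where $g_1,\dots,g_m\ge0$.
Then there are $\sigma_0,\dots,\sigma_m\in\Sigma[\vz]$ and $h\in\Real[\vz]$ with
\begin{equation*}
    p=\sigma_0+\sum_{i=1}^m\sigma_i\,g_i+h\cdot(\norm{\vz}^2-1).
\end{equation*}
\end{theorem}

\begin{proof}
Take an even $D\ge2$ that bounds the degrees of $p,g_1,\dots,g_m$.

\smallskip\noindent\emph{Step 1: choose multipliers at each point.}
Let $g_i^-=\max(0,-g_i)$.
At each point of $S$, either $p>0$ or some $g_i^->0$.
So the open sets $\{\vy\in S\mid p(\vy)+c\sum_i g_i^-(\vy)^2>0\}$, which increase
with $c>0$, cover $S$.
By compactness, one of them equals $S$.
Fix this $c$, and for $\vy\in S$ put
\begin{equation*}
    p_\vy(\vz)=p(\vz)-c\sum_{i=1}^m g_i^-(\vy)\,g_i(\vz).
\end{equation*}
Since $-g_i^-g_i=(g_i^-)^2$, we have $p_\vy(\vy)>0$ for all $\vy\in S$.
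Fixing coefficient vectors for $p$ and the $g_i$, we can write
$p_\vy=\langle\va_\vy,\vphi\rangle$ with $\va_\vy$ continuous in $\vy$.

\smallskip\noindent\emph{Step 2: complete a square.}
On $S$, the function $p_\vy(\vy)$ has a positive minimum and $\norm{\va_\vy}$ is
bounded.
So we can fix a small $s>0$, and then a small $\theta\in(0,1)$, such that
\begin{equation*}
    r(\vy)=2s\,p_\vy(\vy)-s^2\norm{\va_\vy}^2-2\theta\ \ge\ 0
    \qquad\text{for all }\vy\in S.
\end{equation*}
For $\vz,\vy\in S$ we have $\norm{\vphi(\vz)-\vphi(\vy)}^2=2-2k(\vz,\vy)$ and
$\langle\va_\vy,\vphi(\vz)-\vphi(\vy)\rangle=p_\vy(\vz)-p_\vy(\vy)$.
Expanding the square therefore verifies that
\begin{equation}\label{eq:local}
    2s\,p_\vy(\vz)=\norm{\vphi(\vz)-\vphi(\vy)+s\,\va_\vy}^2+r(\vy)
    +2\big(k(\vz,\vy)-(1-\theta)\big).
\end{equation}

\smallskip\noindent\emph{Step 3: average.}
Take $N$ from Lem.~\ref{lem:ratio}.
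Multiply~\eqref{eq:local} by $k(\vz,\vy)^N/(2s\mu_N)$ and integrate over $\vy$.
For every $\vz\in S$, this gives
$p(\vz)-\sum_{i=1}^m\sigma_i(\vz)g_i(\vz)=\sigma_0(\vz)$, where
\begin{align*}
    \sigma_i(\vz)&=\frac{c}{\mu_N}\int k(\vz,\vy)^N g_i^-(\vy)\dy
    \qquad(1\le i\le m),\\
    \sigma_0(\vz)&=\frac{1}{2s\mu_N}\int k(\vz,\vy)^N
    \Big(\norm{\vphi(\vz)-\vphi(\vy)+s\,\va_\vy}^2+r(\vy)\Big)\dy\\
    &\qquad+\frac{\mu_{N+1}-(1-\theta)\mu_N}{s\mu_N}.
\end{align*}
Here $k^N$ is a square, while $g_i^-$, $r$ and the final constant are
nonnegative.
So these formulas define SOS polynomials, by Lem.~\ref{lem:gram}.
Since $p-\sigma_0-\sum_{i=1}^m\sigma_ig_i$ vanishes on $S$, Lem.~\ref{lem:ideal}
supplies $h$. \qed
\end{proof}

The main theorem of Wu et al.\ now follows by scaling.

\begin{theorem}[{\cite[Thm.~5]{wu}}]\label{thm:main}
Let $\init$, $\unsafe$ and $\domain$ be closed at infinity, and let
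$\lambda\in\Real$ and $\epsilon_e>0$.
For $B\in\Real[\vx]$ of degree $d$, put $H=\lambda B-\Lie_\vf B$ and consider the
constraints
\begin{equation}\label{eq:main}
\begin{aligned}
    -\homo B+\epsilon&\in\cM(\init),\\
    \homo B-\epsilon_e x_0^d+\epsilon&\in\cM(\unsafe),\\
    \homo H+\epsilon&\in\cM(\domain).
\end{aligned}
\end{equation}
\begin{enumerate}
    \item \emph{(Soundness)} If~\eqref{eq:main} holds with $\epsilon=0$, then
    $B$ is a barrier certificate.
    \item \emph{(Completeness)} If $B$ is a barrier certificate,
    then~\eqref{eq:main} holds for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(F,\cK)$ be one of $(-\homo B,\init)$, $(\homo B-\epsilon_ex_0^d,\unsafe)$
and $(\homo H,\domain)$.
Then $F$ is a form, and the corresponding condition in~\eqref{eq:bc} says that
$F(1,\vx)\ge0$ for $\vx\in\cK$.
A form keeps its sign under positive scaling.
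Hence $\vx\mapsto(1,\vx)/\norm{(1,\vx)}$ maps $\cK$ onto $\homo\cK_{>0}$, with
inverse $(x_0,\vx)\mapsto\vx/x_0$, and the condition is equivalent to
\begin{equation}\label{eq:finite}
    F\ge0\quad\text{on }\homo\cK_{>0}.
\end{equation}
If $F\in\cM(\cK)$, then~\eqref{eq:finite} holds, which proves soundness.
Conversely, \eqref{eq:finite} gives $F\ge0$ on $\homo\cK$, because $F$ is
continuous and $\homo\cK_{>0}$ is dense.
For $\epsilon>0$, apply Thm.~\ref{thm:sphere} to $p=F+\epsilon$, with variables
$\vz=(x_0,\vx)$ and constraints $\homo g_1,\dots,\homo g_m,x_0$.
It gives $F+\epsilon\in\cM(\cK)$. \qed
\end{proof}

The passage from $\cK$ to $\homo\cK$ in this last proof is the argument
of~\cite[Lem.~3.2]{huang}, written out.

\begin{remark}\label{rem:degree}
The exponent $N$ can be made explicit, although the proof does not need this.
For $\vz\in S$ and uniform $\vy\in S$, the variable $(1+\langle\vz,\vy\rangle)/2$
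has the beta distribution with both parameters $(\ell-1)/2$.
So for $N\ge1$,
\begin{equation*}
    \frac{\mu_{N+1}}{\mu_N}
    =\prod_{j=DN}^{DN+D-1}\Big(1-\frac{\ell-1}{2(j+\ell-1)}\Big)
    \ \ge\ 1-\frac{\ell-1}{2N}.
\end{equation*}
Thus any $N\ge(\ell-1)/(2\theta)$ works, and every $\sigma_i$ has degree at most
$D(N+2)$.
\end{remark}

\section{Semialgebraic Barrier Certificates}\label{sec:semi}

Wu et al.\ also consider certificates of the form
\begin{equation*}
    b(\vx)=B_1(\vx)+\sqrt{1+\norm{\vx}^2}\;B_2(\vx),
\end{equation*}
where $B_1$ and $B_2$ are polynomials of degree $d$.
With new variables $u$ and $v$, put $B=B_1+uB_2$ and
\begin{equation*}
    G=\lambda B_1-\Lie_\vf B_1+u\,(\lambda B_2-\Lie_\vf B_2)
    -v\,B_2\,\langle\vx,\vf\rangle.
\end{equation*}
At $u=\sqrt{1+\norm{\vx}^2}$ and $v=1/u$, the polynomials $B$ and $G$ equal $b$
and $\lambda b-\Lie_\vf b$.
Their homogenizations $\homo B$ and $\homo G$ are taken in all variables.

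For $\cK$ as in~\eqref{eq:K}, let $\cK'$ be the set of points $(x_0,\vx,u)$ at
which $\homo g_1,\dots,\homo g_m$, $x_0$ and $u$ are nonnegative and
\begin{equation*}
    u^2-x_0^2-\norm{\vx}^2=0,\qquad x_0^2+\norm{\vx}^2+u^2-1=0.
\end{equation*}
Let $\cK''$ be the set of points $(x_0,\vx,u,v)$ with the same inequalities and
\begin{equation*}
    u^2-x_0^2-\norm{\vx}^2=0,\qquad uv-x_0^2=0,\qquad
    x_0^2+\norm{\vx}^2+u^2+v^2-1=0.
\end{equation*}
Define $\cM'(\cK)$ and $\cM''(\cK)$ from these two descriptions in the same way
as $\cM(\cK)$: an SOS, plus SOS multiples of the inequalities, plus polynomial
multiples of the equations.

\begin{theorem}[{\cite[Thm.~7]{wu}}]\label{thm:semi}
Let $\init$, $\unsafe$ and $\domain$ be closed at infinity, and let
$\lambda\in\Real$ and $\epsilon_e>0$.
For $B_1,B_2\in\Real[\vx]$ of degree $d$, consider the constraints
\begin{equation}\label{eq:semi}
\begin{aligned}
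    -\homo B+\epsilon&\in\cM'(\init),\\
    \homo B-\epsilon_e x_0^{d+1}+\epsilon&\in\cM'(\unsafe),\\
    \homo G+\epsilon&\in\cM''(\domain).
\end{aligned}
\end{equation}
If~\eqref{eq:semi} holds with $\epsilon=0$, then $b$ is a barrier certificate.
If $b$ is a barrier certificate, then~\eqref{eq:semi} holds for every
$\epsilon>0$.
\end{theorem}

\begin{proof}
Let $(F,\cK,\cZ)$ be one of $(-\homo B,\init,\init')$,
$(\homo B-\epsilon_ex_0^{d+1},\unsafe,\unsafe')$ and
$(\homo G,\domain,\domain'')$. In each case $F$ is a form.
For $\vz=(z_0,\dots,z_n)\in\homo\cK$, put $\iota(\vz)=(\vz,1)$ in the first two
cases and $\iota(\vz)=(\vz,1,z_0^2)$ in the third.
Dividing by $u$ shows that the points of $\cZ$ with $u>0$ are exactly the points
$\iota(\vz)/\norm{\iota(\vz)}$ with $\vz\in\homo\cK$.

If $\vz=(1,\vx)/t$ with $t=\sqrt{1+\norm{\vx}^2}$, then $t\,\iota(\vz)$ equals
$(1,\vx,t)$ or $(1,\vx,t,1/t)$.
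So the condition on $b$ over $\cK$ in~\eqref{eq:bc} is equivalent to
$F\circ\iota\ge0$ on $\homo\cK_{>0}$.
This proves soundness, since~\eqref{eq:semi} with $\epsilon=0$ makes $F$
nonnegative on $\cZ$.

Now let $b$ be a barrier certificate.
By density, $F\circ\iota\ge0$ on $\homo\cK$, so $F\ge0$ at all points of $\cZ$
with $u>0$.
If $u=0$, then $(x_0,\vx)=\seq 0$.
This is impossible in the first two cases, and leaves only the points
$(0,\seq 0,0,\pm1)$ in the third.
Every monomial of $G$ that contains $v$ also contains one of $x_1,\dots,x_n$.
So $\homo G$ vanishes at these two points, unless $G$ is constant.
If $G$ is constant, then $\homo G=G\ge0$, by~\eqref{eq:bc} at any point of
$\domain$.\footnote{The case $\domain=\emptyset$ is no exception.
Since $B_2\ne0$, a constant $G$ forces $\langle\vx,\vf\rangle=0$ and
$\Lie_\vf B_2=\lambda B_2$. Then $\Lie_\vf q$ vanishes at each extremum of a
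polynomial $q$ on a sphere centred at the origin. A nonzero extremum of $B_2$
gives $\lambda=0$, and an extremum of $B_1$ then gives $G=0$.}

Hence $F+\epsilon>0$ on $\cZ$, which lies in a unit sphere.
Apply Thm.~\ref{thm:sphere}, writing each further equation $q=0$ as the pair
$q\ge0$, $-q\ge0$.
The two SOS multipliers of such a pair combine into one polynomial multiplier of
$q$, and we obtain~\eqref{eq:semi}. \qed
\end{proof}

\begin{remark}
If $\domain\ne\emptyset$, the points $(0,\seq 0,0,\pm1)$ do belong to
$\domain''$.
They are isolated, because all other points have $u\ge1/\sqrt3$.
So the lifted domain in the variables $(\vx,u,v)$ is not closed at infinity, and
the homogenization lemma invoked in~\cite{wu} does not apply to it as it stands.
The check at these two points shows that the theorem is unaffected.
\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:compare}

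The constraints are those of~\cite{wu}, to which we refer for experiments.
Here we compare proofs.
The scaling argument in Thm.~\ref{thm:main} is common to all routes, so what
matters is how Thm.~\ref{thm:sphere} is obtained.

\paragraph{Abstract Proofs.}
The proofs in~\cite{putinar,jacobi,marshall,bss} assume that no representation
exists and derive a feasible point at which $p\le0$.
They need a separation theorem or Zorn's lemma, followed by spectral theory or a
structure theorem for the extremal objects.
They give no formula for the multipliers.

\paragraph{Proofs through P\'olya's Theorem.}
The shortest earlier route that we know is Schulze's~\cite{schulze}.
It has four stages:
\begin{enumerate}
    \item P\'olya's theorem, itself a Positivstellensatz, which is quoted;
    \item its transfer to a simplex circumscribed about the unit ball;
    \item certificates on the ball for the facets of that simplex;
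    \item an induction on the constraints, which builds a continuous multiplier
    for each and approximates its square root by the Stone--Weierstrass theorem.
\end{enumerate}
The proofs in~\cite{schweighofer,averkov} follow a similar plan, with explicit
estimates for high powers in place of the last stage.
In our proof, Step~1 corresponds to the choice of continuous multipliers.
P\'olya's theorem, the simplex, the induction and the approximation are all
replaced by the identity~\eqref{eq:local} and its average.

\paragraph{Kernel Proofs.}
The method of~\cite{reznick,doherty,fang} treats the case $m=0$.
In its SOS form, it writes $p$ as the image of another polynomial under a kernel
operator, and shows that this preimage is nonnegative.
This requires control of the inverse operator, which in~\cite{fang} comes from
spherical harmonics and the Funk--Hecke formula.
Constraints would then need the fourth stage above as well, and
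Thm.~\ref{thm:main} always has the constraint $x_0\ge0$.
Our only estimate on the kernel is Lem.~\ref{lem:ratio}, and the same integral
handles the constraints.

\paragraph{Summary.}
The whole proof of Thm.~\ref{thm:main} consists of
Lems.~\ref{lem:gram}--\ref{lem:ratio}, the three steps of Thm.~\ref{thm:sphere}
and the scaling argument.
Some of the earlier arguments give more: they cover all Archimedean quadratic
modules, or give sharp degree bounds~\cite{optimal,zhao}.
We prove the Positivstellensatz only for subsets of the sphere, which is all that
Thms.~\ref{thm:main} and~\ref{thm:semi} require, and we do not claim that the
degrees in Remark~\ref{rem:degree} are optimal.

\section{Conclusion}\label{sec:summary}

We have given self-contained proofs of the two characterizations of barrier
certificates by Wu et al.\ for sets closed at infinity, with soundness at slack
zero and completeness at every positive slack.
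In the original proof, the sphere produced by homogenization serves only to make
Putinar's theorem applicable.
Its symmetry makes it unnecessary to quote that theorem, because averaging one
completed square over the sphere already yields the multipliers.

\end{document}
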